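\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newcommand{\trace}{\mathop{\rm tr}\nolimits}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\hbt}{\hat{\bm{\theta}}_y}
\newcommand{\tbt}{\tilde{\bm{\theta}}}
\newcommand{\AIC}{{\rm AIC}_{x;y}}
\newcommand{\risk}{{\rm risk}_{x;y}}

\title{Minimax complete-data divergence in normal mixtures with known
proportions, and the sample size needed by ${\rm AIC}_{x;y}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the risk expansion behind the missing-data criterion $\AIC$ of Shimodaira
and Maeda can be made uniform in a normal mixture model. The model has $k$ univariate components
with unit variance, bounded unknown means, and known proportions whose subset sums are distinct.
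Over the parameters at which the penalty $\trace(I_xI_y^{-1})$ is at most a large number $\kappa$,
the expansion suggests a complete-data risk of order $\kappa/n$. We prove lower and upper bounds
on the minimax risk for every $n$, which agree up to constants in the factors and in the
exponentials. The risk passes through $k$ different power laws. It drops by a power of $\kappa$
at sample sizes of order $\kappa^{2+1/j}\log\kappa$, $j=k-1,\ldots,1$, and the law $\kappa/n$
begins only after the last drop. With its penalty truncated at $n$, $\AIC$ has bias
$O(\kappa^3/n)$ uniformly when $n\ge C\kappa^3\log\kappa$. This sample size cannot be reduced:
for $C\kappa^2\log\kappa\le n\le c\kappa^3\log\kappa$, the worst-case risk of every estimator
exceeds the risk reported by the criterion by a power of $\kappa$. The lower bounds come from
moment matching with prescribed proportions, carried out on two interacting clusters.
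\end{abstract}

\section{Introduction} \label{sec:intro}

In a mixture model, the complete data $x=(y,z)$ consist of a measurement $y$ and a label $z$,
and only $y$ is recorded. If the labels matter, a fitted model should be judged by its joint
distribution $p_x(\bt)$ rather than by its marginal $p_y(\bt)$. Let $y_1,\ldots,y_n$ be
independent observations, $\ell_y$ their log-likelihood, and $\hbt$ the maximum likelihood
estimator (MLE) of a $k$-dimensional parameter. The complete-data risk is
\[
  \risk=E\{D_x(q_x;p_x(\hbt))\},
\]
where $q_x$ is the true distribution and $D_x$ is the Kullback-Leibler divergence. Following
earlier proposals of \citet{S94} and \citet{CS98}, \citet{SM18} introduced the criterion
\[
  \AIC=-2\ell_y(\hbt)+k+\tau(\hbt),\qquad \tau(\bt)=\trace(I_x(\bt)I_y(\bt)^{-1}),
\]
where $I_x$ and $I_y$ are the Fisher information matrices of $x$ and $y$. For a correctly
specified regular model, $q_x=p_x(\bt)$, their Lemma~2 reads
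\begin{equation} \label{eq:SM}
  \risk=\frac{\tau(\bt)}{2n}+O(n^{-3/2}).
\end{equation}
Their Theorem~1 then justifies $\AIC$ as an asymptotically unbiased estimator of $2n\,\risk$,
up to a term common to all candidate models. \citet{IS19} extended the criterion to data with
auxiliary variables.

These results hold $\bt$ fixed as $n\to\infty$. However, $\AIC$ departs most from AIC when
$\tau$ is large. It is therefore important to know how large $n$ must be in terms of $\tau$, and
what risk is attainable before that point.

We answer both questions for the normal mixture
\begin{equation} \label{eq:model}
  p_x(y,z;\bt)=\pi_z\,\phi(y-\theta_z),\qquad z\in\{1,\ldots,k\},\quad
  \bt\in\Theta=[-2,2]^k.
\end{equation}
Here $k\ge2$, $\phi$ is the standard normal density, and the proportions $\pi_i>0$ are known.
This is the family simulated by \citet{SM18}, with the proportions and a common variance held
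fixed. Throughout, the model is correctly specified and
\begin{equation} \label{eq:asm}
  \text{the $2^k$ sums }\textstyle\sum_{i\in A}\pi_i,\ A\subset\{1,\ldots,k\},\text{ are distinct.}
\end{equation}
Condition (\ref{eq:asm}) holds for almost every $\bm\pi$. It is equivalent to identifiability
of $\bt\in\Theta$ from $p_y(\bt)$, since it says that the mass of an atom of the mixing
distribution determines the labels placed there. The true parameter ranges over
\[
  \Theta_\kappa=\{\bt\in[-1,1]^k:\tau(\bt)\le\kappa\}.
\]
The letters $c,C$ denote positive constants that depend only on $\bm\pi$ and may change from
line to line. The symbols $\asymp$ and $O(\cdot)$ below hide such constants. We always assume
$\kappa\ge\kappa_0$ for a sufficiently large $\kappa_0$ depending only on $\bm\pi$.

Our main result gives the minimax complete-data risk over $\Theta_\kappa$, taken over all
estimators of $q_x$. The risk is of order $n^{-1/(2k-1)}$ for $n\le\kappa^{2+1/(k-1)}$. For
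$s=k-1,\ldots,1$ and $t=\min(s,k-s)$, it is of order
\[
  \Bigl(\frac{\kappa^{2t-1}}{n^t}\Bigr)^{1/(s+t-1)}
  \quad\text{when}\quad C\kappa^{2+1/s}\log\kappa\le n\le\kappa^{2+1/(s-1)},
\]
with no upper limit on $n$ when $s=1$. Only the last of these $k$ laws agrees with
(\ref{eq:SM}). We also prove that (\ref{eq:SM}) and the asymptotic unbiasedness of $\AIC$, with
its penalty truncated at $n$, hold uniformly on $\Theta_\kappa$ once $n\ge C\kappa^3\log\kappa$.
In this model, the results of \citet{SM18} thus extend to sample sizes of order
$\kappa^3\log\kappa$ and no further.

Section~\ref{sec:y} expresses the incomplete-data divergence and the penalty through moments.
Section~\ref{sec:x} finds how large the complete-data divergence can be when the moments nearly
agree. Section~\ref{sec:risk} states the minimax theorem, and Section~\ref{sec:ic} applies it
to information criteria. Section~\ref{sec:related} compares the rates with earlier work on
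mixtures, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} discusses
the scope of the results. All proofs are in the Appendix.

\section{Incomplete-data divergence} \label{sec:y}

Let $m_j(\bt)=\sum_i\pi_i\theta_i^j$ be the moments of the mixing distribution, and put
\[
  \delta(\bt,\bt')=\max_{1\le j\le 2k-1}|m_j(\bt)-m_j(\bt')|,\qquad
  \sigma(\bt)=\min_i\prod_{j\ne i}|\theta_i-\theta_j|.
\]
Write $D_y$ for the incomplete-data divergence and $H(f,g)^2=\int(\sqrt f-\sqrt g)^2$. We also
use the bounded functions $g_j(y)=y^je^{-y^2/2}$, $0\le j\le2k-1$. We set $\tau=\infty$ where
$I_y$ is singular.

\begin{lemm} \label{lem:y}
Let $\bt,\bt'\in\Theta$ and $\delta=\delta(\bt,\bt')$.
\begin{enumerate}
\item[(i)] $D_y(p_y(\bt);p_y(\bt'))\le C\delta^2$ and
$\delta\le C\max_j|E_{\bt}g_j-E_{\bt'}g_j|$. In particular,
$\delta\le C\,H(p_y(\bt),p_y(\bt'))$.
\item[(ii)] $\tau(\bt)\asymp\sigma(\bt)^{-2}$.
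\item[(iii)] If $\tau(\bt)\le\kappa$ and $\delta\le c/\kappa$, then $\tau(\bt')\le C\kappa$.
\end{enumerate}
\end{lemm}

Moment comparisons of this kind are known \citep{L89,WY20,DWYZ23}; we prove the forms that we
need. Let $\tbt$ be a measurable minimizer over $\bt'\in\Theta$ of
\[
  \max_j\Bigl|\frac1n\sum_{l=1}^ng_j(y_l)-E_{\bt'}g_j\Bigr|.
\]
Part (i) and Hoeffding's inequality give
\begin{equation} \label{eq:subg}
  P_{\bt}\{\delta(\tbt,\bt)>r\}\le Ce^{-cnr^2},\qquad r>0,\ \bt\in\Theta.
\end{equation}
The incomplete-data risk of $\tbt$ is therefore $O(1/n)$, whatever the value of $\tau$.

\section{Complete-data divergence} \label{sec:x}

In model (\ref{eq:model}), $I_x={\rm diag}(\pi_1,\ldots,\pi_k)$ and
\[
  D_x(p_x(\bt);p_x(\bt'))=\frac12\sum_i\pi_i(\theta_i-\theta_i')^2\asymp\|\bt-\bt'\|^2.
\]
We need to know how large $\|\bt-\bt'\|$ can be for given $\delta$ and $\kappa$.

\subsection{Bounds from the moments}

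\begin{lemm} \label{lem:upper}
Assume (\ref{eq:asm}). Let $\bt\in\Theta_\kappa$, $\bt'\in\Theta$ and
$\delta=\delta(\bt,\bt')$. Then
\begin{equation} \label{eq:global}
  \|\bt-\bt'\|^{2k-1}\le C\delta.
\end{equation}
Moreover, if $1\le s<k$, $t=\min(s,k-s)$ and $\delta^2\le c\kappa^{-2-1/s}$, then
\begin{equation} \label{eq:local}
  \|\bt-\bt'\|^{s+t-1}\le C\kappa^{t-1/2}\delta^t.
\end{equation}
\end{lemm}

The condition on $\delta$ ensures that labels can be rearranged only within clusters of at most
$s$ components. The number $t$ is the largest possible size of a second cluster. Moving that
cluster can cancel part of the change in the moments caused by the first.

\subsection{Moment matching in one cluster}

To show that Lemma~\ref{lem:upper} is sharp, we must match moments without changing the
proportions. The next lemma does so by changing the order in which they appear on the line.

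\begin{lemm} \label{lem:one}
Let $A$ be a set of $s\ge1$ labels among which the smallest proportion occurs once. There are
$2s$ distinct numbers $u_i,u_i'\in[0,1]$, $i\in A$, such that
$\sum_{i\in A}\pi_i\{u_i^j-(u_i')^j\}$ is zero for $1\le j\le2s-2$ and nonzero for $j=2s-1$.
\end{lemm}

Under (\ref{eq:asm}), this applies to every nonempty $A$.

\subsection{Moment matching in two clusters}

We next couple a cluster of width $\Delta$ with a second cluster at distance $\lambda$.

\begin{lemm} \label{lem:pairs}
Assume (\ref{eq:asm}).
\begin{enumerate}
\item[(i)] For $0<\Delta\le1$, there are $\bt,\bt'\in[-1,1]^k$ with
\[
  \|\bt-\bt'\|\ge c\Delta,\qquad \sigma(\bt),\sigma(\bt')\ge c\Delta^{k-1},\qquad
  \delta(\bt,\bt')\le C\Delta^{2k-1}.
\]
\item[(ii)] Let $1\le t\le s$ and $s+t\le k$. There is $c_0>0$ such that, for
$0<\lambda\le c_0$ and $0<\Delta\le c_0\lambda$, there are $\bt,\bt'\in[-1,1]^k$ with
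\[
  \|\bt-\bt'\|\ge c\Delta,\qquad \sigma(\bt),\sigma(\bt')\ge c\Delta^{s-1}\lambda^t,\qquad
  \delta(\bt,\bt')\le C\Delta^{2s-1}\lambda^{2t-1}.
\]
\end{enumerate}
\end{lemm}

\section{The minimax risk function} \label{sec:risk}

Define
\[
  R(n,\kappa)=\inf_{\hat f_x}\sup_{\bt\in\Theta_\kappa}E_{\bt}\{D_x(p_x(\bt);\hat f_x)\},
\]
where $\hat f_x$ is any density for $(y,z)$ computed from $y_1,\ldots,y_n$. It need not belong
to the model. Put $n_1=\infty$ and $n_s=\kappa^{2+1/(s-1)}$ for $2\le s\le k$, so that
$\kappa^2<n_k<\cdots<n_2=\kappa^3$. The rates are
\[
  \psi_s=\Bigl(\frac{\kappa^{2t-1}}{n^t}\Bigr)^{1/(s+t-1)}\ \ (1\le s<k,\ t=\min(s,k-s)),
  \qquad \psi_k=n^{-1/(2k-1)}.
\]

\begin{theo} \label{thm:minimax}
Consider model (\ref{eq:model}) under (\ref{eq:asm}), and let $\kappa\ge\kappa_0$. For
$1\le n\le n_k$, we have $R(n,\kappa)\asymp\psi_k$. For all $n\ge\kappa^2$,
\begin{equation} \label{eq:main}
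  c\sum_{s=1}^k\psi_s\,e^{-Cn/n_s}\le R(n,\kappa)\le C\sum_{s=1}^k\psi_s\,e^{-cn/n_s}.
\end{equation}
In particular, for $1\le s<k$,
\begin{equation} \label{eq:regime}
  R(n,\kappa)\asymp\psi_s\qquad\text{when}\quad Cn_{s+1}\log\kappa\le n\le n_s.
\end{equation}
The upper bounds are attained by $p_x(\tbt)$, which does not depend on $\kappa$. The lower
bounds remain valid if the loss is minimized over all permutations of the labels of $\hat f_x$.
\end{theo}

At each of the sample sizes $n\asymp n_2,\ldots,n_k$, the theorem gives
\[
  2nR(n,\kappa)\asymp\kappa^2,
\]
which is the square of the value suggested by (\ref{eq:SM}). Between $n_{s+1}$ and
$Cn_{s+1}\log\kappa$, the risk falls by a factor $\kappa^{1/\{s(s+t-1)\}}$, up to a power of
$\log\kappa$. The last sentence of the theorem shows that these effects cannot be removed by
relabelling the fitted components.

\section{Information criteria} \label{sec:ic}

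Let $\hbt$ be any measurable maximizer of $\ell_y$ over $\Theta$. The penalty $\tau(\hbt)$ is
infinite if two fitted means coincide, so we truncate it and use
\[
  \AIC=-2\ell_y(\hbt)+k+\hat\tau,\qquad \hat\tau=\min\{\tau(\hbt),n\}.
\]
The truncation level is the natural one, because $2n\,\risk\le9n$. With $L_y(q_y)$ denoting the
entropy of $y$, the bias of the criterion is
\[
  {\rm bias}_n(\bt)=E_{\bt}(\AIC)-2nL_y(q_y)-2n\,\risk.
\]

\begin{theo} \label{thm:bias}
Consider model (\ref{eq:model}) under (\ref{eq:asm}), and let $\kappa\ge\kappa_0$.
\begin{enumerate}
\item[(i)] If $n\ge C\kappa^3\log\kappa$, then for all $\bt\in\Theta_\kappa$,
\[
  |2n\,\risk-\tau(\bt)|\le C\kappa^3/n,\qquad |{\rm bias}_n(\bt)|\le C\kappa^3/n.
\]
\item[(ii)] If $n\ge C\kappa^2\log\kappa$, then $E_{\bt}(\AIC)-2nL_y(q_y)\le C\kappa$ for all
$\bt\in\Theta_\kappa$. If in addition $n\le c\kappa^3\log\kappa$, then
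\[
  nR(n,\kappa)\ge\kappa^{5/4},\qquad \inf_{\bt\in\Theta_\kappa}{\rm bias}_n(\bt)\le-\kappa^{5/4}.
\]
\end{enumerate}
Consequently, the smallest sample size from which
$\sup_{\Theta_\kappa}|{\rm bias}_n|$ stays below one is of order $\kappa^3\log\kappa$.
\end{theo}

Part (i) replaces the remainder in (\ref{eq:SM}) by $O(\kappa^3n^{-2})$. For fixed $\bt$, the
order $n^{-2}$ is what a standard likelihood expansion gives; the content here is the dependence
on $\kappa$ and the range of $n$. At $n\asymp\kappa^3$, part (ii) and
Theorem~\ref{thm:minimax} show that the criterion can understate $2n\,\risk$ by $c\kappa^2$.

Above the threshold, the estimated penalty still fluctuates. No other statistic estimates the
risk with a smaller order of error.

\begin{theo} \label{thm:penalty}
Under the assumptions of Theorem~\ref{thm:bias}(i),
\[
  \inf_S\sup_{\bt\in\Theta_\kappa}E_{\bt}|S-2n\,\risk|\asymp\frac{\kappa^2}{\sqrt n},
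\]
where $S$ ranges over all functions of $y_1,\ldots,y_n$. The rate is attained by $S=\hat\tau$.
\end{theo}

Thus, for $C\kappa^3\log\kappa\le n=o(\kappa^4)$ with $\kappa\to\infty$, the criterion is
asymptotically unbiased, but $2n\,\risk$ cannot be estimated with uniformly bounded error.

\section{Known and unknown proportions} \label{sec:related}

When the proportions are unknown, the mixing distribution has minimax rate $n^{-1/(4k-2)}$ in
Wasserstein distance \citep{HK18,WY20}. Rates that improve with the separation of the means are
given by \citet{WY20} and, for location-scale mixtures, in \citet{Sep}. Our lower bounds follow
the moment matching approach of this literature. There, the proportions of the two competing
mixtures may be chosen freely, whereas here both must use the given $\bm\pi$.

Known proportions have been studied for two components \citep{MH20,WB22} and for equal
proportions \citep{HMLM25}. With equal proportions, the rate for the unordered means improves
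to $n^{-1/(2k)}$. The first regime of Theorem~\ref{thm:minimax} shows that no such gain is
available under (\ref{eq:asm}): the root mean squared error of the means is of order
$n^{-1/(4k-2)}$. We know of no earlier counterpart of the intermediate regimes.

The reason that (\ref{eq:SM}) fails is that global identification can require more moments than
local identification. This phenomenon appears in \citet{HP15} for two components with unequal
variances. \citet{BBE26} relate the sample complexity of weak-signal models to the moment order
needed for global identification. In model (\ref{eq:model}), the first $k$ moments determine
distinct means locally, and they govern the order of $\tau$. Deciding which proportion belongs
to which position can require $2k-1$ moments.

\section{Examples} \label{sec:examples}

\subsection{Two components}

Take $\bm\pi=(0.6,0.4)$, the proportions in the first simulation of \citet{SM18}, and compare
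$\bt=(-0.4\Delta,0.6\Delta)$ with $\bt'=-\bt$. Both have penalty of order $\Delta^{-2}$. Their
first two moments agree, and their third moments are $\pm0.048\Delta^3$. They cannot be
distinguished reliably until $n$ is of order $\Delta^{-6}\asymp\tau^3$, although the
complete-data divergence between them is $0.48\Delta^2\asymp1/\tau$.

\subsection{Three and four components}

Table~\ref{tab:rates} lists the rates for $k\le4$. In the regime ending at $\kappa^3$, the
hardest comparison reverses a close pair of components. For $k=3$, the remaining mean moves to
offset the reversal. For $k=4$, a second pair is reversed at the same time, which cancels more
moments and changes the rate.

\begin{table}[h]
\centering
\caption{Order of $R(n,\kappa)$. Here $a\ll n$ means $n\ge Ca\log\kappa$.}
\label{tab:rates}
\medskip
\begin{tabular}{ccccc}
\hline
$k$ & $n\le\kappa^{7/3}$ & $\kappa^{7/3}\ll n\le\kappa^{5/2}$ &
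$\kappa^{5/2}\ll n\le\kappa^3$ & $\kappa^3\ll n$\\
\hline
2 & $n^{-1/3}$ & $n^{-1/3}$ & $n^{-1/3}$ & $\kappa/n$\\
3 & $n^{-1/5}$ & $n^{-1/5}$ & $(\kappa/n)^{1/2}$ & $\kappa/n$\\
4 & $n^{-1/7}$ & $(\kappa/n)^{1/3}$ & $\kappa\,n^{-2/3}$ & $\kappa/n$\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks} \label{sec:conclusion}

All our examples are correctly specified and identifiable, with an interior true parameter and
nonsingular Fisher information. In particular, they satisfy the assumption of \citet{SM18} on
the conditional distribution of the missing data. The limitation found here comes from measuring
missing information locally, at the fitted parameter. A second parameter value can fit the
incomplete data almost as well and yet give a substantially different distribution of the labels.

We have not identified the constants in the thresholds or their dependence on $k$ and $\bm\pi$.
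The theorems do not cover unknown proportions or variances, or proportions such as
$(0.5,0.3,0.2)$ that violate (\ref{eq:asm}). The exponents may differ in those models.

\appendix
\section{Technical details}

In this appendix $x$ denotes a real variable.

\subsection{Proof of Lemma~\ref{lem:y}}

Let $g$ be smooth on $[-2,2]$. By Newton's interpolation formula, $g$ agrees at all the points
$\theta_i,\theta_i'$ with a polynomial of degree at most $2k-1$ whose coefficients are bounded
by $C\max_{j\le2k-1}\|g^{(j)}\|_\infty$. Taking $g(x)=\phi(y-x)$ gives
\[
  |p_y(y;\bt)-p_y(y;\bt')|\le C\delta\,\phi(y)e^{3|y|}.
\]
Since $p_y(y;\bt')\ge c\phi(y)e^{-2|y|}$, the $\chi^2$ divergence, and hence $D_y$, is at most
$C\delta^2$.

Next, $\int g_j(y)\phi(y-x)\,dy$ is $e^{-x^2/4}$ times a polynomial of exact degree $j$.
Interpolate $g(x)=x^re^{x^2/4}$ for $r\le2k-1$. This shows that $x^r$ agrees at all the points
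$\theta_i,\theta_i'$ with a linear combination of these integrals having bounded coefficients.
Hence $\delta\le C\max_j|E_{\bt}g_j-E_{\bt'}g_j|$. The right-hand side is at most $CH$ because
the $g_j$ are bounded. This proves (i).

For $\bm a\in\mathbb R^k$, put $|\bm a|_{\bt}=\max_{j\le2k-1}|\bm a^T\nabla m_j(\bt)|$. Let
$\bt'$ approach an interior $\bt$ in the direction $\bm a$ in the two bounds above, and apply
the Cauchy-Schwarz inequality to the second. We obtain
\begin{equation} \label{eq:score}
  \bm a^TI_y(\bt)\bm a\asymp|\bm a|_{\bt}^2,\qquad
  |\bm a^T\nabla\log p_y(y;\bt)|\le C|\bm a|_{\bt}\,e^{5|y|}.
\end{equation}
These relations extend to all of $\Theta$ by continuity.

If $\sigma(\bt)=0$, two scores are proportional and $\tau=\infty$. Otherwise let
$P_i(x)=\prod_{j\ne i}(x-\theta_j)$. Since
$\bm a^T\nabla m_j=j\sum_i\pi_ia_i\theta_i^{j-1}$, expanding $P_i$ in powers of $x$ gives
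$\pi_i|a_iP_i(\theta_i)|\le C|\bm a|_{\bt}$. Thus $|\bm a|_{\bt}\ge c\sigma\|\bm a\|$.
Conversely, take $a_i=1/\{\pi_iP_i(\theta_i)\}$. Then $\|\bm a\|\ge1/\sigma$, while
$\bm a^T\nabla m_j$ is a divided difference of $jx^{j-1}$ and is bounded. So the smallest
eigenvalue of $I_y$ is of order $\sigma^2$, which proves (ii).

The smallest eigenvalue of the matrix $(m_{i+j}(\bt))_{0\le i,j<k}$ is the minimum of
$\sum_i\pi_iP(\theta_i)^2$ over polynomials $P$ of degree less than $k$ with unit coefficient
vector. It is at most $\sigma^2$, by normalizing $P_i$, and at least $c\sigma^2$, by Lagrange
interpolation. It changes by at most $k\delta$ when $\bt$ is replaced by $\bt'$. Together with
(ii), this proves (iii). \qed

\subsection{Proof of Lemma~\ref{lem:upper}}

Suppose $\bt\ne\bt'$, and let
\[
  f(x)=\sum_i\pi_i\bigl(1\{\theta_i\le x\}-1\{\theta_i'\le x\}\bigr).
\]
The values of $f$ lie in a fixed finite set, so $|f|\ge c$ wherever $f\ne0$. Call the connected
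components of the closure of $\{f\ne0\}$ \emph{blocks}. They are disjoint closed intervals, on
each of which $f\ne0$ almost everywhere.

The two mixing distributions give equal mass to each block and to each point outside the blocks.
By (\ref{eq:asm}), a block contains the same labels under $\bt$ as under $\bt'$, and
$\theta_i=\theta_i'$ for all remaining labels. Let $B_0$ be a longest block, of length $\Delta$,
and let $B_1,B_2,\ldots$ be the others. Then $\|\bt-\bt'\|\le C\Delta$. Write $s_j$ for the
number of labels in $B_j$, and put
\[
  \lambda_j=\Delta+{\rm dist}(B_0,B_j)\le4,\qquad \Pi=\prod_{j\ge1}\lambda_j^{s_j}.
\]

Inside $B_j$, the function $f$ changes sign at most $2s_j-2$ times. If it changes sign across
the gap between consecutive blocks, locate that change at the end of the gap farther from
$B_0$. Let $P$ be the monic polynomial with a simple root at each sign change. It has at most
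$2s_0-2$ roots in $B_0$ and at most $2s_j-1$ roots in each other block. Hence
$\deg P\le2k-2$. The product $fP$ has constant sign, and integration by parts gives
$|\int fP|\le C\delta$.

At least half of $B_0$ lies at distance at least $\Delta/(8k)$ from all the roots. On that part,
the distance to a root in $B_j$ is at least $c\lambda_j$. Therefore
\begin{equation} \label{eq:block1}
  \delta\ge c\,\Delta^{2s_0-1}\prod_{j\ge1}\lambda_j^{2s_j-1}.
\end{equation}
Since $\lambda_j\ge\Delta$ and $\sum_{j\ge0}s_j\le k$, this proves (\ref{eq:global}).

Evaluate the product in the definition of $\sigma(\bt)$ at a label in $B_0$. No block is longer
than $\Delta$, so Lemma~\ref{lem:y}(ii) gives
\begin{equation} \label{eq:block2}
  \kappa^{-1/2}\le C\Delta^{s_0-1}\Pi.
\end{equation}
By (\ref{eq:block1}) and (\ref{eq:block2}),
$\delta\ge c\Delta(\Delta^{s_0-1}\Pi)^2\ge c\Delta/\kappa$. Thus
\[
  w:=\Delta/(\kappa\delta)\le C.
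\]

Now assume $\delta^2\le c\kappa^{-2-1/s}$. If some block contained more than $s$ labels, then
$\kappa^{-1/2}\le C\Delta^s\le C(\kappa\delta)^s$, which is impossible for small $c$. So every
$s_j$ is at most $s$. Let $r=\max_{j\ge1}s_j$, or $r=1$ if $B_0$ is the only block. Then
$s_0+r\le\min(2s,k)=s+t$. For $j\ge1$ we have $2s_j-1\le s_j(2-1/r)$, so (\ref{eq:block1}) and
(\ref{eq:block2}) give
\[
  \delta\ge c\,\Delta^{1+(s_0-1)/r}(\Delta^{s_0-1}\Pi)^{2-1/r}
  \ge c\,\Delta^{1+(s_0-1)/r}\kappa^{-1+1/(2r)}.
\]
Equivalently, $w^r\Delta^{s_0-1}\le C\kappa^{-1/2}$. Since $\kappa\delta\le1$, we have
$\Delta\le w\le C$, and hence
\[
  w^t\Delta^{s-1}\le w^{t+s-s_0}\Delta^{s_0-1}\le Cw^r\Delta^{s_0-1}\le C\kappa^{-1/2}.
\]
Substituting the definition of $w$ gives (\ref{eq:local}). \qed

\subsection{Proof of Lemma~\ref{lem:one}}

The case $s=1$ is trivial. Let $N=2s-2\ge2$. We first prove a variant, for polynomials and
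prescribed heights, of the theorem of \citet{HR65}:

\begin{quote}
For any positive $h_0,\ldots,h_N$, there are $0=x_0<x_1<\cdots<x_{N+1}=1$ such that the function
$f$ equal to $(-1)^ih_i$ on $(x_i,x_{i+1})$ is orthogonal on $[0,1]$ to all polynomials of
degree less than $N$.
\end{quote}

A nonzero step function with this orthogonality has at least $N$ sign changes. Otherwise its
product with some polynomial of degree less than $N$ would have constant sign. Let $\mathcal H$
be the set of vectors $\bm h\in(0,\infty)^{N+1}$ for which the assertion holds.

The set $\mathcal H$ is nonempty. For any fixed nodes, the $N$ linear equations in the $N+1$
signed heights have a nonzero solution, and its signs must alternate.

The set $\mathcal H$ is open. The Jacobian of $(\int fx^j\,dx)_{0\le j<N}$ with respect to
$x_1,\ldots,x_N$ has entries $(-1)^{i-1}(h_{i-1}+h_i)x_i^j$. It is nonsingular, so the implicit
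function theorem applies.

The set $\mathcal H$ is closed in $(0,\infty)^{N+1}$. Along a convergent sequence of heights,
pass to a subsequence on which the nodes converge. The limiting step function is nonzero and
satisfies the orthogonality relations. It therefore has $N$ sign changes, so no interval
collapses. By connectedness, $\mathcal H=(0,\infty)^{N+1}$.

Let $a_1,\ldots,a_s$ be the proportions in $A$, with $a_1$ the smallest, and apply the assertion
to
\[
  \bm h=(a_1,\ a_2-a_1,\ a_1,\ a_3-a_1,\ \ldots,\ a_s-a_1,\ a_1).
\]
Place masses $a_1,a_2,\ldots,a_s$ at $x_0,x_2,\ldots,x_N$ to define the $u_i$. Place masses
$a_2,\ldots,a_s,a_1$ at $x_1,x_3,\ldots,x_{N+1}$ to define the $u_i'$. The difference of the two
distribution functions is $f$, so the first $N$ moments agree. The next moment differs because
$f(x)\prod_{i=1}^N(x-x_i)$ has constant sign. \qed

\subsection{Proof of Lemma~\ref{lem:pairs}}

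For (i), multiply by $\Delta$ the points given by Lemma~\ref{lem:one} for $A=\{1,\ldots,k\}$.

For (ii), choose disjoint sets $A,B$ of $s$ and $t$ labels, and put $a=2s-1$ and $b=2t-1$. For a
list $\bm u=(u_i,u_i')_{i\in A}$ and a polynomial $P$, define
\[
  \Lambda_{\bm u}(P)=\sum_{i\in A}\pi_i\int_{u_i'}^{u_i}P(x)\,dx,\qquad
  M_j(\bm u)=\Lambda_{\bm u}(x^j).
\]
Use the same notation for a list $\bm v$ indexed by $B$. We place the two clusters at
$\varepsilon^b\bm u$ and $1+\varepsilon^a\bm v$, and write
$\Lambda=\Lambda_{\varepsilon^b\bm u}+\Lambda_{1+\varepsilon^a\bm v}$. Consider the equations
\begin{equation} \label{eq:system}
\begin{aligned}
  \varepsilon^{-b(j+1)}\Lambda\bigl(x^j(x-1)^b\bigr)&=1\{j=a-1\},&&0\le j<a,\\
  \varepsilon^{-a(j+1)}\Lambda\bigl(x^a(x-1)^j\bigr)&=1\{j=b-1\},&&0\le j<b.
\end{aligned}
\end{equation}
In the first line, the contribution of $A$ to $\Lambda$ is divisible by $\varepsilon^{b(j+1)}$.
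That of $B$ is divisible by $\varepsilon^{a(b+1)}$, and $a(b+1)>b(j+1)$. The second line is
symmetric. Hence the left-hand sides are polynomials in $(\bm u,\bm v,\varepsilon)$, and at
$\varepsilon=0$ the system becomes
\[
  -M_j(\bm u)=1\{j=a-1\}\quad(j<a),\qquad M_j(\bm v)=1\{j=b-1\}\quad(j<b).
\]

The functions $M_{a-1}$ and $M_{b-1}$ are homogeneous of odd degree. So nonzero multiples of the
lists in Lemma~\ref{lem:one} solve this limiting system, with distinct entries within each list.
Its Jacobian has full row rank, because its two diagonal blocks are Vandermonde matrices with
columns multiplied by $\pm\pi_i$. By the implicit function theorem, (\ref{eq:system}) has a
solution for every small $\varepsilon>0$. The entries of this solution are bounded, and those
within each list are at least $c$ apart.

The $a+b$ polynomials in (\ref{eq:system}) form a basis for the polynomials of degree at most
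$a+b-1$. On that space, (\ref{eq:system}) says that $\Lambda(P)$ is $\varepsilon^{ab}$ times the
coefficient of $x^{a+b-1}$. Also, $\Lambda(x^a(x-1)^bQ)=O(\varepsilon^{ab})$ for every fixed
polynomial $Q$. Polynomial division now gives
\[
  \Lambda(x^j)=0\quad(j<a+b-1),\qquad \Lambda(x^j)=O(\varepsilon^{ab})\quad(j\le2k-2).
\]

Choose $\varepsilon$ by $\Delta=\lambda\varepsilon^b$, and multiply all the points by $\lambda$.
The unprimed points define $\bt$ and the primed points define $\bt'$. Give the remaining labels
fixed distinct means in $[1/2,1]$, the same in both parameters. For small $c_0$, the two clusters
lie in $[-1/4,1/4]$. Clearly $\|\bt-\bt'\|\ge c\Delta$. Since
$m_{j+1}(\bt)-m_{j+1}(\bt')=(j+1)\lambda^{j+1}\Lambda(x^j)$,
\[
  \delta(\bt,\bt')\le C\lambda^{a+b}\varepsilon^{ab}=C\Delta^a\lambda^b.
\]
The products defining $\sigma$ are of order $\lambda^{s+t-1}\varepsilon^{b(s-1)}$ for labels in
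$A$, of order $\lambda^{s+t-1}\varepsilon^{a(t-1)}$ for labels in $B$, and of order one otherwise.
Because $t\le s$, we have $a(t-1)\le b(s-1)$. All the products are therefore at least
$c\Delta^{s-1}\lambda^t$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\emph{Lower bounds.} We use the Bretagnolle-Huber inequality
$\int\min(dP,dQ)\ge\frac12e^{-D(P;Q)}$ \citep[Lemma~2.6]{T09}. By Lemma~\ref{lem:y}(i), the laws
of the sample satisfy
\begin{equation} \label{eq:BH}
  \int\min(dP_{\bt},dP_{\bt'})\ge\tfrac12e^{-Cn\delta(\bt,\bt')^2}.
\end{equation}
Let $\bar H$ be the complete-data Hellinger distance minimized over permutations of the labels.
It satisfies the triangle inequality, and $\bar H^2$ is at most the divergence minimized over
permutations. For the identity permutation,
\[
  H(p_x(\bt),p_x(\bt'))^2=2\sum_i\pi_i\{1-e^{-(\theta_i-\theta_i')^2/8}\}.
\]
Every other permutation changes the distribution of $z$, since the $\pi_i$ are distinct, and so
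gives $H\ge c$. Thus $\bar H(p_x(\bt),p_x(\bt'))\ge c\|\bt-\bt'\|$. For any $\hat f_x$, the losses
at $\bt$ and $\bt'$ therefore sum to at least $c\|\bt-\bt'\|^2$. With (\ref{eq:BH}), this gives,
for either version of the loss,
\begin{equation} \label{eq:twopoint}
  R(n,\kappa)\ge c\|\bt-\bt'\|^2e^{-Cn\delta(\bt,\bt')^2},\qquad \bt,\bt'\in\Theta_\kappa.
\end{equation}

First use Lemma~\ref{lem:pairs}(i) with
$\Delta=\max\{n^{-1/(4k-2)},C_1\kappa^{-1/(2k-2)}\}$. For large $C_1$, both parameters lie in
$\Theta_\kappa$ by Lemma~\ref{lem:y}(ii), and $\Delta\le1$ for large $\kappa_0$. We have
$\Delta^2\ge\psi_k$ and $n\delta^2\le C(1+n/n_k)$. Hence $R\ge c\psi_ke^{-Cn/n_k}$ for all $n$.

Next let $s<k$, $t=\min(s,k-s)$ and $n\ge\kappa^2$. In Lemma~\ref{lem:pairs}(ii), determine
$\Delta$ and $\lambda$ by
\[
  \Delta^{s-1}\lambda^t=C_1\kappa^{-1/2},\qquad
  \frac{\Delta}{\lambda}=\rho:=
  \begin{cases}
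    c_0\kappa/\sqrt n,&s=1,\\
    \max\{c_0\kappa/\sqrt n,\ C_2\kappa^{-1/(2s-2)}\},&s\ge2.
  \end{cases}
\]
Choose $C_1$ so that the resulting parameters lie in $\Theta_\kappa$. Since
$\lambda^{s+t-1}=C_1\kappa^{-1/2}\rho^{1-s}$, taking $C_2$ and then $\kappa_0$ large ensures
$\lambda\le c_0$ and $\rho\le c_0$. Now
\[
  \delta\le C(\Delta^{s-1}\lambda^t)^2\rho\le C\rho/\kappa,\qquad
  \Delta^{s+t-1}=C_1\kappa^{-1/2}\rho^t.
\]
These give $n\delta^2\le C(1+n/n_s)$ and $\Delta^2\ge c\psi_s$. By (\ref{eq:twopoint}),
$R\ge c\psi_se^{-Cn/n_s}$. Averaging over $s$ proves the lower bound in (\ref{eq:main}).

\emph{Upper bounds.} Let $\delta=\delta(\tbt,\bt)$. Equations (\ref{eq:subg}) and
(\ref{eq:global}) give $R\le C\psi_k$ for all $n$, which completes the case $n\le n_k$.

For (\ref{eq:main}), apply (\ref{eq:local}) with the smallest $s<k$ such that
$\delta^2\le c/n_{s+1}$. If there is none, apply (\ref{eq:global}). In either case,
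\[
  \|\tbt-\bt\|^2\le C(1+n\delta^2)\sum_{s=1}^k\psi_s\,1\{\delta^2\ge c/n_s\}.
\]
Take expectations, using the Cauchy-Schwarz inequality and (\ref{eq:subg}).

\emph{The individual regimes.} Write $\psi_j=(\kappa^2/n)\,b_j^{1/e_j}$, where
\[
  b_j=\kappa^{-1}(n/\kappa^2)^{j-1},\qquad e_j=\min(2j,k)-1,\qquad j<k.
\]
For $\kappa^2\le n\le n_s$, we have $b_1\le\cdots\le b_s\le1$ and $e_1\le\cdots\le e_s$. Hence
$\psi_1\le\cdots\le\psi_s$. For $j>s$ and $n\ge Cn_{s+1}\log\kappa$, we have $\psi_j\le1$ and
$e^{-cn/n_j}\le1/n\le\psi_1$. Thus (\ref{eq:main}) implies (\ref{eq:regime}). \qed

\subsection{Proof of Theorem~\ref{thm:bias}}

Derivatives of $\log p_y(y;\bt)$ in $\bt$ of order $j=1,\ldots,4$ are bounded by $C(1+|y|)^j$
on $\Theta$. We first show, by a covering argument of the kind used by \citet{IH81}, that
\begin{equation} \label{eq:mle}
  P_{\bt}\{\delta(\hbt,\bt)>r\}\le Cn\,e^{-cnr^2}.
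\end{equation}
For $0<\eta\le1$, take a Euclidean $\eta$-net inside $\{\bt'\in\Theta:\delta(\bt',\bt)>r\}$ with
at most $C\eta^{-k}$ points. If $\hbt$ is in this set, then either
$\ell_y(\bt')\ge\ell_y(\bt)-2$ at some net point, or $C\eta\sum_l(1+|y_l|)>2$. Apply Markov's
inequality to the square root of the likelihood ratio and use Lemma~\ref{lem:y}(i). The first
event has probability at most $C\eta^{-k}e^{-c_1nr^2}$. The second has probability at most
$Cn\eta$. The choice $\eta=e^{-c_1nr^2/(k+1)}$ gives (\ref{eq:mle}).

\medskip\noindent
\emph{Part (ii).} For $n\ge C\kappa^2\log\kappa$, Lemma~\ref{lem:y}(iii) and (\ref{eq:mle})
show that $\tau(\hbt)\le C\kappa$ outside an event of probability $O(1/n)$. So
$E\hat\tau\le C\kappa$. Also $E\{-2\ell_y(\hbt)\}\le E\{-2\ell_y(\bt)\}=2nL_y(q_y)$. This proves
the first assertion.

The quantity $n\psi_2$ equals $n^{2/3}$ for $k=2$, $(n\kappa)^{1/2}$ for $k=3$, and
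$\kappa n^{1/3}$ for $k\ge4$. In each case it is at least $\kappa^{4/3}$ when $n\ge\kappa^2$. If
$n\le c\kappa^3\log\kappa$ with $c$ small, (\ref{eq:main}) gives
$nR\ge c'\kappa^{4/3-1/24}\ge\kappa^{5/4}$. The worst-case risk of the MLE is at least $R$, so
$\inf{\rm bias}_n\le C\kappa-2\kappa^{5/4}\le-\kappa^{5/4}$.

\medskip\noindent
\emph{Part (i).} Fix $\bt\in\Theta_\kappa$, and put
\[
  J=I_y(\bt)^{-1/2},\qquad A=JI_xJ,\qquad \varepsilon=\kappa/\sqrt n\le n^{-1/6}.
\]
Then $\trace A=\tau(\bt)\le\kappa$ and $\|J\|^2\le C\kappa$. Let
$f(y;\bm u)=\log p_y(y;\bt+J\bm u)$, with derivatives taken in $\bm u$. By (\ref{eq:score}) and
the chain rule,
\begin{equation} \label{eq:deriv}
  \|\nabla f(y;\bm0)\|\le Ce^{5|y|},\qquad
  \|\nabla^jf(y;\bm u)\|\le C\kappa^{j/2}(1+|y|)^j\quad(j=2,3,4).
\end{equation}
The third Bartlett identity expresses $E\nabla^3f(y;\bm0)$ through expectations of products
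$\nabla f\otimes\nabla^2f$ and $(\nabla f)^{\otimes3}$. Hence the tensor
$T=\kappa^{-1}E\nabla^3f(y;\bm0)$ is bounded.

Define $\mathcal L(\bm h)=\ell_y(\bt+J\bm h/\sqrt n)-\ell_y(\bt)$, and write
\[
  \nabla\mathcal L(\bm0)=\bm Z,\qquad \nabla^2\mathcal L(\bm0)=-I+\varepsilon V.
\]
We have $E\bm Z\bm Z^T=I$. By (\ref{eq:deriv}), each entry of $\bm Z$ and $V$ is $n^{-1/2}$ times
a sum of independent centered variables with uniformly bounded moments of each order. In
particular, a product of three such entries has expectation $O(n^{-1/2})=O(\varepsilon)$. Again
by (\ref{eq:deriv}), the variable
\[
  K=1+\|\bm Z\|+\|V\|+\varepsilon^{-2}\|\nabla^3\mathcal L(\bm0)-\varepsilon T\|
  +\varepsilon^{-2}\sup\|\nabla^4\mathcal L\|
\]
has uniformly bounded moments of each order. The supremum is over those $\bm h$ for which the
parameter lies in $\Theta$.

Let $\mathcal E$ be the event that $K\le n^{1/12}$ and
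$\delta:=\delta(\hbt,\bt)\le C_1(\log n/n)^{1/2}$. For large $C_1$, (\ref{eq:mle}) gives
$P(\mathcal E^c)=O(n^{-10})$. If the constant in $n\ge C\kappa^3\log\kappa$ is large enough,
Lemma~\ref{lem:upper} applies on $\mathcal E$ with $s=1$. It gives
$\|\hbt-\bt\|\le C\sqrt\kappa\,\delta<1$, so $\hbt$ is interior to $\Theta$. Taylor expansion of
the moments gives
\[
  |\hbt-\bt|_{\bt}\le\delta+C\kappa\delta^2\le C\delta.
\]
By (\ref{eq:score}), $\hat{\bm h}=\sqrt nJ^{-1}(\hbt-\bt)$ therefore satisfies
$\|\hat{\bm h}\|\le C\sqrt{\log n}$ on $\mathcal E$. The likelihood equation is
\[
  \hat{\bm h}=\bm Z+\varepsilon\bigl(V\hat{\bm h}+\tfrac12T[\hat{\bm h},\hat{\bm h}]\bigr)
  +O\bigl(\varepsilon^2K(\|\hat{\bm h}\|^2+\|\hat{\bm h}\|^3)\bigr).
\]
On $\mathcal E$, the terms after $\bm Z$ have total norm at most $\|\hat{\bm h}\|/2$, since $n$
is large. Thus $\|\hat{\bm h}\|\le2K$. Write $O_K(r)$ for a quantity bounded on $\mathcal E$ by
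$Cr$ times a fixed power of $K$. Substitution gives
\[
  \hat{\bm h}=\bm Z+\varepsilon\bm U+O_K(\varepsilon^2),\qquad
  \bm U=V\bm Z+\tfrac12T[\bm Z,\bm Z].
\]
Consequently,
\begin{align}
  2nD_x(p_x(\bt);p_x(\hbt))&=\hat{\bm h}^TA\hat{\bm h}
   =\bm Z^TA\bm Z+2\varepsilon\bm Z^TA\bm U+O_K(\kappa\varepsilon^2), \label{eq:e1}\\
  2\mathcal L(\hat{\bm h})&=\|\bm Z\|^2
   +\varepsilon\bigl(\bm Z^TV\bm Z+\tfrac13T[\bm Z,\bm Z,\bm Z]\bigr)+O_K(\varepsilon^2).
   \label{eq:e2}
\end{align}

For the penalty, let
\[
  \Gamma(\bm u)=JI_y(\bt+J\bm u)J=\int\nabla f\,\nabla f^Te^f\,dy.
\]
Then $\Gamma(\bm0)=I$ and $\tau(\bt+J\bm u)=\trace(A\Gamma(\bm u)^{-1})$. For
$\|\bm u\|\le1/\kappa$, (\ref{eq:deriv}) implies $\|\nabla f(y;\bm u)\|\le Ce^{5|y|}$. On this
ball, the first and second derivatives of $\Gamma$ are therefore $O(\kappa)$ and $O(\kappa^2)$.
On $\mathcal E$, the number $\kappa\|\hat{\bm h}\|/\sqrt n\le2\varepsilon K$ is small. Hence
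$\tau(\hbt)\le2\kappa\le n$ and
\begin{equation} \label{eq:e3}
  \hat\tau=\tau(\bt)+\kappa\varepsilon\,\bm b^T\bm Z+O_K(\kappa\varepsilon^2)
\end{equation}
for a bounded deterministic vector $\bm b$.

The left-hand sides of (\ref{eq:e1})--(\ref{eq:e3}) and their displayed polynomial terms have
$L^2$ norms $O(n)$. So $\mathcal E^c$ contributes $O(n^{-4})$ to their expectations. The terms of
first order in $\varepsilon$ in (\ref{eq:e1}) and (\ref{eq:e2}) are cubic in $(\bm Z,V)$, and
that in (\ref{eq:e3}) has mean zero. We conclude that
\[
  2n\,\risk=\tau(\bt)+O(\kappa\varepsilon^2),\quad
  E\{2\mathcal L(\hat{\bm h})\}=k+O(\varepsilon^2),\quad
  E\hat\tau=\tau(\bt)+O(\kappa\varepsilon^2).
\]
Since ${\rm bias}_n=k-E\{2\mathcal L(\hat{\bm h})\}+E\hat\tau-2n\,\risk$ and
$\kappa\varepsilon^2=\kappa^3/n$, part (i) follows. The last assertion of the theorem follows
from (i) and (ii). \qed

\subsection{Proof of Theorem~\ref{thm:penalty}}

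Equation (\ref{eq:e3}) and Theorem~\ref{thm:bias}(i) give
$E|\hat\tau-2n\,\risk|\le C\kappa\varepsilon=C\kappa^2/\sqrt n$.

For the lower bound, let $\bt(v)$ have $\theta_1=-\pi_2\sqrt v$, $\theta_2=\pi_1\sqrt v$, and
fixed distinct remaining means in $[1/2,1]$. For small $v,v'>0$,
\[
  \tau(\bt(v))\asymp1/v,\qquad \delta(\bt(v),\bt(v'))\le C|v-v'|,
\]
where the second bound uses that $m_1(\bt(v))$ is constant. Choose $C_1<C_2$ so that
$\bt(v)\in\Theta_\kappa$ on $[C_1/\kappa,C_2/\kappa]$ and the values of $\tau$ at the two ends
differ by at least $c\kappa$. By Theorem~\ref{thm:bias}(i), the values of $2n\,\risk$ at the ends
also differ by at least $c\kappa$.

Divide the interval into $\lceil\sqrt n/\kappa\rceil$ equal parts. At the ends of some part, the
values of $2n\,\risk$ differ by at least $c\kappa^2/\sqrt n$, while $\delta\le C/\sqrt n$. By
(\ref{eq:BH}), every statistic has mean absolute error at least $c\kappa^2/\sqrt n$ at one of
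these two parameters. \qed

\end{document}
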